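\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hd}[1]{\par\medskip\textbf{#1}}
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}

\title{\bf Exponential Fault-Tolerant Control of Torque-Constrained N Degrees-of-Freedom Manipulators with Order-Optimal Error under Short Total Actuator Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies passive fault-tolerant tracking for a manipulator with $n$ degrees of freedom (DoF) whose bounded actuators may fail completely, repeatedly and independently. The arm need never be fully actuated. The torque left to each joint must only cover the demand of the reference on average, with a margin, over every time window of length $h$. For short windows, high enough gains and small initial errors, a proportional-derivative law that uses no model and no fault information drives the error uniformly and exponentially into a ball. For each fault history, the radius is at most a constant times the least error attainable with knowledge of the model and of all future faults, plus a term inversely proportional to the gain. The constant depends only on $n$ and the ratio of the inertia bounds. It is exponential in $n$, and the window allowed for this comparison shrinks accordingly. If the mean torque condition also holds in all configurations and at reduced speeds, one controller state extends the result to all initial positions and to initial speeds up to order $1/h$. With viscous friction and $h$ small relative to it, all initial states are covered. Examples show that a restriction on the window, the order $1/h$ and, for this law, the exponential growth in $n$ cannot be removed.
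\end{abstract}

\section{INTRODUCTION}
Passive fault-tolerant control keeps a single feedback law in service whatever happens to the actuators. It is attractive for manipulators because it needs no diagnosis and can be applied joint by joint. Torque limits make it difficult, since a higher gain cannot replace torque that a faulty actuator no longer has. Shahna and Mattila \cite{source} combined faults and saturation in one actuator model and stated uniform exponential stability (UES), meaning exponential convergence to a ball, for an auto-tuned subsystem-based controller. Their theorem excludes the complete loss of an actuator, even for a short time. It assumes a bound on the Coriolis term and a lower bound on an effective input gain, which presuppose bounded velocities and commands. It also does not relate the size of the ball to what the damaged arm could achieve.

Torque constraints alone have been treated in depth. L\'opez-Araujo et al.\ \cite{la15,la17} obtained global adaptive tracking with bounded, healthy actuators. Berger \cite{berger} widened a performance funnel during saturation, while Das and Jagtap \cite{das} kept the funnel fixed under a pointwise feasibility condition. The closest recent work is that of Dong, Guo and Berger \cite{dong}. They gave integral conditions under which prescribed error bounds survive partial, complete and repeated losses of a bounded input, and they compared these with the minimal input in a scalar example. In their model one effectiveness factor multiplies all inputs, so the actuators fail together.

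Furthermore, input gains that are positive only on average have been studied for linear systems under the name of persistent excitation, by Chaillet et al.\ \cite{chaillet} and, with several inputs, by Sukumar and Akella \cite{sukumar}. Likewise, comparison with a controller that knows the future was developed for linear-quadratic problems by Goel and Hassibi \cite{goel}. We know of no such comparison for saturated manipulators with independent faults. The obstacle is inertial coupling: a working actuator disturbs the joints whose actuators are off, and kinetic energy estimates then lose the ratio of the torque range to the torque margin.

In view of this, the present study makes four contributions, all under a mean torque condition on short windows and with sufficiently high gains: (1) it proves local UES with explicit constants when each actuator may be dead or stuck most of the time, for a class of laws that includes that of \cite{source} under mild gain conditions; (2) it shows that, for shorter windows, the residual error is optimal for each fault history, up to a term that vanishes with increasing gain and a factor independent of the torque limits and the margin; (3) under a stronger mean condition, it extends both results to initial speeds of order $1/h$, and to all initial states under viscous friction; and (4) it proves by examples that restrictions of these kinds are needed.

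Several tools have precedents. The filtered error is that of Slotine and Li \cite{slotine}, and the energy argument for joint-wise relay control goes back to Pyatnitskii \cite{pyat}. Our Lyapunov norm follows the idea, due to Dupuis and Ishii \cite{dupuis} for the Skorokhod problem, of a norm that is flat in selected directions; see also \cite{krejci} and, for products of affine projections, \cite{meshulam}. Our impulse deficit is an analogue of the burstiness of Cruz \cite{cruz}, and a related reflected integral appears in \cite{dong}. Slowing a reference under saturation is an idea of Dahl and Nielsen \cite{dahl}.

Section II sets up the model and the torque condition. Section III gives the control laws and the two theorems. Section IV examines their scope through examples.

\section{Modeling the Faulty System and Defining the Problem}
\subsection{N DoF Manipulator}
We consider
\begin{equation}\label{plant}
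M(q)\ddot q+C(q,\dot q)\dot q+f(\dot q)+G(q)+T_L(t)=T,\qquad q\in\R^n,
\end{equation}
with inertia $M$, Coriolis matrix $C$, friction $f$, gravity $G$, load $T_L$ and applied torque $T$. The reference is $q_d$ and the error is $e=q-q_d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $|v|_M=(v^\top Mv)^{1/2}$, and $\sat_a$ for componentwise clipping to $[-a,a]$. Relations involving derivatives hold almost everywhere.

\hd{Assumption (1):} $M$ is $C^1$ and symmetric, with eigenvalues in $[m,\bar m]$, $m>0$. The matrix $C(q,v)$ is linear in $v$, and $\dot M=C+C^\top$. The maps $M$, $G$ and the coefficients of $C$ are bounded and Lipschitz. The friction is Lipschitz, with $v^\top f(v)\ge0$. The load is measurable and bounded, and $\dot q_d$ is bounded and Lipschitz.
\medskip

The conditions on $M$, $C$ and $G$ are the usual properties of revolute arms. We put $\kappa=\bar m/m$ and
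\[
H(t,q,v)=M(q)\ddot q_d+C(q,v)v+f(v)+G(q)+T_L,\qquad T_d(t)=H(t,q_d,\dot q_d).
\]
Thus $T_d$ is the torque that exact tracking demands.

\subsection{Fault Model with Total Outages}
The command $T_c$ produces the torque
\begin{equation}\label{act}
T_i=a_i(t,T_{c,i})\in[\underline T_i,\bar T_i],
\end{equation}
where the unknown map $a_i$ is measurable in $t$, and continuous and nondecreasing in the command. We put $W=|\bar T-\underline T|$. Since $\frac12\frac{d}{dt}|\dot q|_M^2=\dot q^\top(T-f-G-T_L)$, every motion satisfies
\begin{equation}\label{growth}
\tfrac{d}{dt}|\dot q|_M\le m^{-1/2}\sup|T-G-T_L|.
\end{equation}
Hence the closed loops below have Carath\'eodory solutions, and none escapes in finite time. Our results concern every solution.

\hd{Remark (1):} The model of \cite{source} is the case in which $a_i$ equals $(1-\epsilon_i)T_{c,i}+\epsilon_iT_{sat,i}$ clipped to the torque limits. Here $\epsilon_i(t)$ may be any measurable signal in $[0,1]$. The value $1$, which leaves the torque stuck at $T_{sat,i}$, is allowed, and no dwell time is imposed.

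\subsection{Mean Torque Constraint}
Fix a command level $\ell>0$, and let $\underline U_i(t)=a_i(t,-\ell)$ and $\bar U_i(t)=a_i(t,\ell)$. An \emph{admissible motion} is a solution of \eqref{plant}, from any initial state, with measurable torques $T_i(t)\in[\underline U_i(t),\bar U_i(t)]$. This covers every controller with commands in $[-\ell,\ell]$, including one that knows the model and all future faults and loads. If the drives clip their commands at $\ell$, it covers every controller.

\hd{Definition (1):} Fix $h,\delta>0$. A \emph{window} is an interval $[t,t+h]$ with $t\ge t_0$. A signal $D$ \emph{has margin $\delta$} if, for every window and every joint,
\begin{equation}\label{margin}
\int_t^{t+h}(\bar U_i-D_i)\ge\delta h,\qquad \int_t^{t+h}(D_i-\underline U_i)\ge\delta h .
\end{equation}
The \emph{impulse deficit} of a window is
\begin{equation}\label{deficit}
b(t)=\max_i\ \max_{t\le\tau\le\tau'\le t+h}\ \max\Big\{\int_\tau^{\tau'}(T_{d,i}-\bar U_i),\ \int_\tau^{\tau'}(\underline U_i-T_{d,i})\Big\}\ge0 .
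\end{equation}

\hd{Assumption (2):} The demand $T_d$ has margin $\delta$.
\medskip

The deficit is the largest impulse that a joint needs and cannot obtain. It is at most a constant times $h$, and it vanishes when the demand is available at almost every instant.

\section{Design of the Fault-Tolerant Strategy}
\subsection{Subsystem-Based Control Law}
The position subsystem receives the virtual control $-\lambda e$, and each joint acts on its own part of the resulting velocity error:
\begin{equation}\label{law}
Q=\dot e+\lambda(t)e,\qquad T_{c,i}=-\gamma_i(t)Q_i .
\end{equation}

\subsection{Online Parameter Tuning}
The gains may come from any adaptation law or optimizer that respects the following limits.

\hd{Assumption (3):} For some $\lambda_0>0$, the gain $\lambda$ is Lipschitz, with $\lambda_0\le\lambda\le2\lambda_0$ and $|\dot\lambda|\le\lambda_0^2$. The gains $\gamma_i$ are measurable and locally bounded, and $\gamma_i(t)\ge\ell/\psi(t)$ for a positive nonincreasing function $\psi$.
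\medskip

The proofs use the gains $\gamma_i$ only through the consequence
\begin{equation}\label{sign}
Q_i\ge\psi\ \Rightarrow\ T_i\le\underline U_i,\qquad Q_i\le-\psi\ \Rightarrow\ T_i\ge\bar U_i .
\end{equation}
A bounded error in measuring $Q_i$ is therefore covered by adding its bound to $\psi$.

\subsection{Stability Analysis}
We measure the tracking error by $X=\lambda_0|e|+|\dot e|$. Fix $\bar X>0$. By Assumption (1), there is $L\ge0$ such that
\begin{equation}\label{lip}
|H(t,q,\dot q)-T_d|\le mLX,\qquad \|\dot M\|\le mL\qquad\text{whenever }X\le\bar X .
\end{equation}
Define the constants
\[
\alpha=\frac{\lambda_0}{3},\qquad \omega=16L+24\kappa\lambda_0,\qquad R_*=\min\Big\{\frac{\bar X}{14},\frac{\delta}{3\bar m\omega}\Big\},\qquad \Gamma=\sqrt2\,(1+8\kappa)^{n/2}.
\]
We treat two choices of the residual $\mu(t)$ together:
\begin{align}
\text{Case A:}\quad&\mu=\mu_A=\frac{12\kappa W}{\delta}\Big(\sqrt n\,\psi+\frac{\sqrt n\,b+\delta h}{m}\Big);\label{caseA}\\
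\text{Case B:}\quad&\mu=\mu_B=4\Gamma\Big(\psi+\frac{\sqrt n\,b}{m}\Big),\quad\text{provided that }12\kappa\Gamma\omega h\le1 .\label{caseB}
\end{align}
Case A has polynomial constants. Case B needs shorter windows, but its residual contains neither $W/\delta$ nor a separate term in $h$.

The first lemma constructs an available torque that removes a given momentum within one window.

\hd{Lemma (1):} Let Assumption (2) hold, and let $|y^0|\le\delta h$. On each window $[t,t+h]$ there is a Lipschitz curve $y$ such that
\[
y(t)=y^0,\quad y(t+h)=0,\quad |y|\le|y^0|+\sqrt n\,b(t),\quad \underline U_i\le T_{d,i}+\dot y_i\le\bar U_i .
\]

\hd{Proof:} Fix $i$, and write $b=b(t)$. For $\tau\le\tau'$ in the window, put
\[
d(\tau,\tau')=\int_\tau^{\tau'}(\bar U_i-T_{d,i}),\qquad d(\tau',\tau)=\int_\tau^{\tau'}(T_{d,i}-\underline U_i).
\]
Then $d\ge-b$. Moreover, $d$ satisfies the triangle inequality, because crossing an interval in both directions adds $\int(\bar U_i-\underline U_i)\ge0$. Let $\phi(t)=y_i^0$, $\phi(t+h)=0$, and $\phi=|y_i^0|+b$ in between. As in McShane's extension \cite{mcshane}, set
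\[
y_i(\tau)=\inf_{\tau'}\,[\phi(\tau')+d(\tau',\tau)].
\]
The triangle inequality gives $y_i(\tau')-y_i(\tau)\le d(\tau,\tau')$ for all pairs. This yields Lipschitz continuity and the bounds on $\dot y_i$. Also, $-|y_i^0|-b\le y_i\le\phi$, which gives the bound on $|y|$.

It remains to check that $y_i\ge\phi$ at the endpoints. An interior $\tau'$ contributes at least $|y_i^0|$ to the infimum. By \eqref{margin}, the opposite endpoint contributes at least $\delta h\ge y_i^0$ at $\tau=t$, and at least $y_i^0+\delta h\ge0$ at $\tau=t+h$.\eop

Next we define Lyapunov functions of a momentum $p$. Put $s=M^{-1}p$. For $J\subseteq\{1,\dots,n\}$, let $z^J$ be the $M$-orthogonal projection of $s$ onto the vectors supported in $J$. It is the velocity that would result from locking the joints outside $J$. Its entries in $J$ are $M_{JJ}^{-1}p_J$, and
\[
F_J:=|z^J|_M^2=p_J^\top M_{JJ}^{-1}p_J,\qquad F_\emptyset=0 .
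\]
With $\Lambda=1+8\kappa$, define
\begin{equation}\label{norm}
N_A^2=\frac{|s|_M^2}{m},\qquad N_B^2=\frac1m\max_J\,(1+\Lambda^{-|J|})F_J .
\end{equation}
Let $N$ denote $N_A$ in Case A and $N_B$ in Case B. It is positively homogeneous in $p$ and locally Lipschitz in $(M,p)$, and
\begin{equation}\label{equiv}
|s|\le N\le\sqrt{2\kappa}\,|s| .
\end{equation}
The weights in $N_B$ make it insensitive to the torque at any joint whose velocity is relatively small, as the next lemma shows.

\hd{Lemma (2):} Let $p\ne0$, let $J$ attain the maximum in \eqref{norm}, and put $z=z^J$. Then
\begin{equation}\label{align}
z_i\neq0\ \Rightarrow\ s_i\sgn z_i\ge N_B/\Gamma .
\end{equation}
Along absolutely continuous curves $M(t)$ and $p(t)\ne0$,
\begin{equation}\label{dN}
\dot N=\frac{g}{2mN}\big(2z^\top\dot p-z^\top\dot Mz\big),\qquad g|z|^2\le N^2,
\end{equation}
where $g=1+\Lambda^{-|J|}\le2$ for $N_B$. For $N_A$, \eqref{dN} holds with $g=1$ and $z=s$.

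\hd{Proof:} Put $j=|J|\ge1$ and $\rho=(\Lambda^{-j}F_J/m)^{1/2}$. Comparing $J$ with the full set gives $|s|_M^2\le(1+\Lambda^{-j})F_J$. Hence
\[
m|s-z|^2\le|s-z|_M^2=|s|_M^2-F_J\le m\rho^2 .
\]
For $i\in J$, comparing $J$ with $J\setminus\{i\}$ gives
\[
F_J-F_{J\setminus\{i\}}\ge\frac{\Lambda^{1-j}-\Lambda^{-j}}{1+\Lambda^{1-j}}F_J\ge4\kappa\Lambda^{-j}F_J=4\bar m\rho^2 .
\]
The left side is the squared $M$-distance from $z$ to the vectors supported in $J\setminus\{i\}$, so it is at most $\bar mz_i^2$. Thus $|z_i|\ge2\rho$ and $s_i\sgn z_i\ge\rho$. Since $F_J\ge mN_B^2/2$, we have $\rho\ge N_B/\Gamma$, which proves \eqref{align}.

Differentiation gives $\dot F_J=2z^\top\dot p-z^\top\dot Mz$. At almost every time, the derivative of a finite maximum of absolutely continuous functions equals that of each function attaining it. Together with $m|z|^2\le F_J$, this gives \eqref{dN}. For $N_A$, use the same computation with the full set.\eop

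\hd{Lemma (3):} Let Assumptions (1)--(3) hold, in Case A or B. Along a closed-loop solution, put $p=MQ$ and $r=\dot p-T+T_d$. Fix a window $[t,t+h]$ and a number $R$ with
\[
\max\{N(t),\mu(t)\}\le R\le\delta/(3\bar m\omega).
\]
Suppose that $|r|\le m\omega R$ and $\|\dot M\|\le m\omega$ on every initial segment of the window on which $|Q|\le2R$. Then $|Q|\le2R$ on the whole window, and $N(t+h)\le(1-\omega h)R$.

\hd{Proof:} Write $b=b(t)$ and $\psi=\psi(t)$. In Case A we may increase $\omega$ to $\delta/(3\bar mR)$, since this preserves the hypotheses and strengthens the conclusion. In both cases
\begin{equation}\label{short}
\omega h\le1/48 .
\end{equation}
In Case B this follows from $\Gamma>4$. In Case A it follows from $W\ge2\delta$, which gives $R\ge\mu_A\ge24\kappa\delta h/m$.

By \eqref{equiv}, $y^0=3\omega h\,p(t)$ satisfies $|y^0|\le3\omega h\bar mR\le\delta h$. Take $y$ from Lemma (1), and put
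\[
\tilde p=p-y,\qquad \tilde s=M^{-1}\tilde p,\qquad w=T-(T_d+\dot y).
\]
Then $\dot{\tilde p}=w+r$, $|w|\le W$ and $|Q-\tilde s|\le|y|/m$. By \eqref{sign},
\begin{equation}\label{wsign}
|Q_i|\ge\psi\ \Rightarrow\ Q_iw_i\le0 .
\end{equation}
Let $\tilde N$ and $z$ be the quantities of Lemma (2) for $\tilde p$. We work on the longest initial segment on which $|Q|\le2R$, and claim that
\begin{equation}\label{rate}
R/2\le\tilde N\le R\ \Rightarrow\ \dot{\tilde N}\le2\omega R .
\end{equation}
In this range, \eqref{dN} gives
\[
\dot{\tilde N}\le\frac{g\,z^\top w}{m\tilde N}+\Big(\sqrt g+\frac12\Big)\omega R .
\]
In Case A we have $g=1$ and $z=\tilde s$. By \eqref{wsign} and \eqref{caseA},
\[
z^\top w\le W\big(\sqrt n\,\psi+|y|/m\big)\le\frac{\delta R}{12\kappa}=\frac{m\omega R^2}{4},
\]
and \eqref{rate} follows. In Case B, \eqref{caseB} gives
\[
\psi+\frac{|y|}{m}\le\psi+\frac{\sqrt n\,b}{m}+3\kappa\omega hR\le\frac{R}{2\Gamma}.
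\]
By \eqref{align}, $z_i\ne0$ therefore implies $Q_i\sgn z_i\ge\psi$. So $z^\top w\le0$ by \eqref{wsign}, and \eqref{rate} follows from $\sqrt2+\frac12<2$.

The function $Z(\tau)=(1-3\omega h+2\omega(\tau-t))R$ lies in $[R/2,R)$ on the window, and $\tilde N(t)=(1-3\omega h)N(t)\le Z(t)$. By \eqref{rate}, $\tilde N$ cannot cross $Z$. The estimates above also give $|y|/m\le R/8$ in both cases. Hence $|Q|\le\tilde N+|y|/m<2R$, so the segment is the whole window. At its end $y=0$, and $N=\tilde N\le Z=(1-\omega h)R$.\eop

\hd{Theorem (1):} Consider \eqref{plant}, \eqref{act} and \eqref{law} under Assumptions (1)--(3), in Case A or B. Suppose that $\mu(t)\le R_*$ for all $t\ge t_0$.

(a) Every solution with $3\sqrt\kappa X(t_0)\le R_*$ satisfies, for all $t\ge t_0$,
\begin{equation}\label{ues}
X(t)\le15\max\Big\{3\sqrt\kappa\exp(-\alpha(t-t_0))X(t_0),\ \sup_{t_0\le\tau\le t}\exp(-\alpha(t-\tau))\mu(\tau)\Big\}.
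\end{equation}

(b) The error $X^*$ of every admissible motion satisfies, on every window,
\begin{equation}\label{lower}
\max_{[t,t+h]}X^*\ge\frac{b(t)}{3\bar m}.
\end{equation}

(c) In Case B, every solution in (a) and every admissible motion satisfy
\begin{equation}\label{ratio}
\limsup_{t\to\infty}X\le180\kappa\sqrt n\,\Gamma\,\limsup_{t\to\infty}X^*+60\Gamma\lim_{t\to\infty}\psi .
\end{equation}

\hd{Proof:} Note that \eqref{short} holds, since its derivation applies with $R=R_*$.

(a) Put $t_k=t_0+kh$ and
\[
R_0=\max\{3\sqrt\kappa X(t_0),\mu(t_0)\},\qquad R_{k+1}=\max\{\exp(-\alpha h)R_k,\mu(t_{k+1})\}.
\]
All $R_k$ are at most $R_*$. We prove by induction that
\begin{equation}\label{ind}
N(t_k)\le R_k,\qquad \lambda_0|e(t_k)|\le4R_k .
\end{equation}
For $k=0$ this follows from $|Q|\le2X$ and \eqref{equiv}.

Assume \eqref{ind}, and consider an initial segment of $[t_k,t_{k+1}]$ on which $|Q|\le2R_k$. From $\dot e=-\lambda e+Q$ and $\lambda\ge\lambda_0$,
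\begin{equation}\label{pos}
\lambda_0|e(\tau)|\le2R_k\big[1+\exp(-\lambda_0(\tau-t_k))\big]\le4R_k .
\end{equation}
Hence $|\dot e|\le10R_k$ and $X\le14R_k\le\bar X$. By \eqref{plant},
\[
r=T_d-H(\tau,q,\dot q)+\dot MQ+M(\lambda\dot e+\dot\lambda e).
\]
Thus \eqref{lip} gives $|r|\le(14mL+2mL+24\bar m\lambda_0)R_k=m\omega R_k$ and $\|\dot M\|\le m\omega$.

Lemma (3) now shows that these bounds hold on the whole window and that $N(t_{k+1})\le(1-\omega h)R_k\le R_{k+1}$. For $0\le x\le1$,
\[
\tfrac12(1+\exp(-x))=\exp(-x/2)\cosh(x/2)\le\exp(-x/2+x^2/8)\le\exp(-x/3).
\]
With $x=\lambda_0h$, \eqref{pos} therefore gives $\lambda_0|e(t_{k+1})|\le4R_{k+1}$. This completes the induction. Finally, $X\le14R_k$ on $[t_k,t_{k+1}]$ and $14\exp(\alpha h)\le15$, which yields \eqref{ues}.

(b) Let $\varepsilon$ be the maximum in \eqref{lower}. If $\varepsilon>\bar X$, the claim follows from $b/m\le\mu\le\bar X$. Otherwise, along the admissible motion,
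\[
\tfrac{d}{dt}(M\dot e)=T-T_d+r^*,\qquad r^*=T_d-H+\dot M\dot e,\qquad |r^*|\le2mL\varepsilon .
\]
Over any subinterval of the window, $|\int(T-T_d)|\le(2\bar m+2mLh)\varepsilon$. Since $\underline U_i\le T_i\le\bar U_i$, we obtain
\begin{equation}\label{nec}
b(t)\le(2\bar m+2mLh)\varepsilon .
\end{equation}
By \eqref{short}, the right side is at most $3\bar m\varepsilon$.

(c) By (a), $\limsup X\le15\limsup\mu_B$. By (b), $\limsup b\le3\bar m\limsup X^*$.\eop

\hd{Remark (2):} Estimate \eqref{ues} is UES in the sense of \cite{source}, on an explicit set of initial errors. If exact tracking is possible at all, then $b=0$. In Case B, the choice $\psi(t)=\psi(t_0)\exp(-\alpha(t-t_0))$ then gives exponential convergence to zero, with growing gains and bounded torque. Conversely, \eqref{nec} does not use Assumption (2). If an integral in \eqref{margin} with $D=T_d$ is negative, no admissible motion tracks exactly on that window.

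\hd{Remark (3):} The controller of \cite{source} is \eqref{law} with $\lambda=\frac12(\delta_1+\zeta_1\hat\phi_1)$ and $\gamma_i=(\delta_2+\zeta_2\hat\phi_2)/(2I_{min})$. There $\hat\phi_1,\hat\phi_2>0$ and $\dot{\hat\phi}_1=-k_1\sigma_1\hat\phi_1+\frac12\zeta_1k_1|e|^2$. Take $\lambda_0=\delta_1/2$ and $\bar X\le\lambda_0$. By \eqref{pos}, the proof uses the upper bounds on $\lambda$ and $|\dot\lambda|$ only while $|e|\le1$ has held since $t_0$. During that time,
\[
\hat\phi_1\le\Phi:=\max\{\hat\phi_1(t_0),\zeta_1/(2\sigma_1)\},\qquad |\dot{\hat\phi}_1|\le k_1\sigma_1\Phi .
\]
Theorem (1) thus covers that controller if $\zeta_1\Phi\le\delta_1$, $2\zeta_1k_1\sigma_1\Phi\le\delta_1^2$ and $\delta_2\ge2I_{min}\ell/\psi$. Subject to the last inequality, its four positive velocity-loop parameters may be retuned at any rate within bounded ranges.

\subsection{Recovery from Large Initial Errors}
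For large errors we add one scalar state $\xi$, which withdraws the reference velocity and then restores it slowly:
\begin{equation}\label{glaw}
\begin{aligned}
&Q=\dot q-\theta\dot q_d+\sat_{\eta^2}(\lambda_0e),\qquad T_{c,i}=-\gamma_i(t)Q_i,\\
&\theta=\min\{1,\max\{0,\xi\}\},\qquad \dot\xi=\eta\big(\chi(|Q|/\eta)-\xi\big),\qquad \xi(t_0)=2 .
\end{aligned}
\end{equation}
Here $\eta>0$, and $\chi$ equals $2$ on $[0,1]$, equals $-1$ on $[2,\infty)$, and is affine on $[1,2]$. The gains $\gamma_i$ are as in Assumption (3).

\hd{Assumption (4):} For all continuous curves $q(t)\in\R^n$ and $\theta(t)\in[0,1]$, the following signal has margin $\delta$:
\begin{equation}\label{D}
D=\theta M(q)\ddot q_d+\theta^2C(q,\dot q_d)\dot q_d+f(\theta\dot q_d)+G(q)+T_L .
\end{equation}
This implies Assumption (2). It involves only the reference velocity and places no bound on the actual one.

\hd{Lemma (4):} Let $D$ have margin $\delta$, and let $|T-D|\le B$ with $B\ge\delta$. On an interval starting at $t_1$, let $s$ be locally absolutely continuous and satisfy \eqref{sign} with $(s,\bar\psi)$ in place of $(Q,\psi)$, for a constant $\bar\psi>0$. Suppose that $|s(t_1)|\le S$ and that, whenever $|s|\le2\sqrt\kappa S$,
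\begin{equation}\label{energy}
|\dot s|\le A,\qquad \tfrac12\tfrac{d}{dt}|s|_M^2\le s^\top(T-D)+\tfrac\delta2|s| .
\end{equation}
If $\sigma:=16nB(\bar\psi+Ah)/\delta\le S/2$, then $|s(t)|\le3\sqrt\kappa\,\sigma$ at all times $t\ge t_1+h+4\bar mS/\delta$ in the interval.

\hd{Proof:} Consider a window whose initial value $s^0$ satisfies $|s^0|_M\le\sqrt{\bar m}S$. Since $Ah\le\sigma\le S/2$, \eqref{energy} holds throughout it, and $|s-s^0|\le Ah$.

If $|s_i^0|\ge\bar\psi+Ah$, then \eqref{sign} and \eqref{margin} give $s_i^0\int(T_i-D_i)\le-\delta h|s_i^0|$. Otherwise this product is at most $-\delta h|s_i^0|+2Bh(\bar\psi+Ah)$. Replacing $s$ by $s^0$ in the integral of the right side of \eqref{energy} costs at most $\frac32BAh^2$. So the change of $\frac12|s|_M^2$ over the window is at most
\[
-\tfrac12\delta h|s^0|+4nBh(\bar\psi+Ah)=-\tfrac12\delta h|s^0|+\tfrac14\delta h\sigma .
\]
If $|s^0|\ge\sigma$, then $|s|_M$ falls by at least $\delta h/(4\sqrt{\bar m})$. If $|s^0|<\sigma$, its final value is at most $2\sqrt{\bar m}\,\sigma\le\sqrt{\bar m}S$.

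On the grid $t_1+kh$, therefore, $|s|_M$ never exceeds $\sqrt{\bar m}S$. It enters $[0,2\sqrt{\bar m}\,\sigma]$ within the stated time and remains there at later grid points. Between them, $|s|\le2\sqrt\kappa\,\sigma+Ah\le3\sqrt\kappa\,\sigma$.\eop

By the \emph{data} we mean $n$, $\delta$, $\lambda_0$, the torque limits, and the bounds and Lipschitz constants in Assumption (1).

\hd{Theorem (2):} Consider \eqref{plant}, \eqref{act} and \eqref{glaw} under Assumptions (1) and (4). There are $\eta_0,c_0,c_1>0$, depending only on the data, such that the following holds if $\eta\le\eta_0$, $h\le\eta^3$ and $\psi(t_0)\le\eta^3$.

(a) For every $R>0$ there is $K$, depending only on $R$, $\eta$ and the data, such that every solution with $X(t_0)\le R$ and $|\dot q(t_0)|\le c_0/h$ satisfies
\begin{equation}\label{gues}
X(t)\le K\exp(-\alpha(t-t_0))X(t_0)+15\sup_{t_0\le\tau\le t}\exp(-\alpha(t-\tau))\mu_B(\tau),\qquad t\ge t_0 .
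\end{equation}
It also satisfies \eqref{ratio} for every admissible motion.

(b) If $v^\top f(v)\ge\nu|v|^2$ for all $v$ and $h\le c_1\nu$, then (a) holds without the restriction $|\dot q(t_0)|\le c_0/h$, with $K$ depending also on $\nu$. One controller then serves all initial states.

\hd{Proof:} The letter $c$ denotes constants depending only on the data, and $\eta_0$ is reduced finitely many times. Take $\bar X=1$. Since $b\le ch$, we have $\mu_B\le c\eta^3$. For small $\eta$, Case B of Theorem (1) therefore applies to \eqref{law}, with $\lambda=\lambda_0$, from any state with $X\le c\eta^3$.

Always $\xi\in[-1,2]$ and $|\dot\theta|\le3\eta$. If $\chi$ stays at $-1$, then $\theta=0$ after time $2/\eta$. If $\chi$ stays at $2$, then $\theta=1$ after that time. Put $s=\dot q-\theta\dot q_d$. Since $|Q_i-s_i|\le\eta^2$, this variable satisfies \eqref{sign} with $\bar\psi=2\eta^2$. With $D$ from \eqref{D}, we have $|T-D|\le c$, and \eqref{plant} gives
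\begin{equation}\label{sdyn}
M\dot s=T-D+r,\qquad |r|\le c(|s|+\eta)\quad\text{for }|s|\le1 .
\end{equation}

\emph{Step 1: braking.} Consider the initial interval on which $|Q|>2\eta$. If it extends beyond $t'=t_0+2/\eta$, then $\theta=0$ and $s=\dot q$ from $t'$ to its end. By \eqref{growth},
\[
|\dot q(t')|\le S_0:=c(|\dot q(t_0)|+1/\eta).
\]
With $\theta=0$ we have $D=G+T_L$, so the energy identity gives \eqref{energy} for every $S$, with $A=c(1+S^2)$. For $\eta\le S\le S_0$,
\[
\sigma/S\le c(\eta+hS_0)\le c(\eta+c_0)\le1/(6\sqrt\kappa),
\]
once $c_0$ and $\eta_0$ are small. By Lemma (4), a speed bound $S$ in this range is halved within time $h+4\bar mS/\delta\le cS$. After repeated halving, which takes total time at most $cS_0$, we would have $|Q|\le\eta+\sqrt n\,\eta^2\le2\eta$. Hence $|Q(t_1)|\le2\eta$ at some $t_1\le t'+cS_0$.

\emph{Step 2: matching the velocity.} We have $|s(t_1)|\le3\eta$. For $|s|\le6\sqrt\kappa\,\eta$ and small $\eta$, \eqref{sdyn} gives $|\dot s|\le c$ and $|r|+\frac12\|\dot M\||s|\le\delta/2$. So \eqref{energy} holds however $\theta$ evolves. Lemma (4), with $S=3\eta$ and $\sigma\le c\eta^2$, gives $|s|\le c\eta^2$ for all $t\ge t_1+c$. Then $|Q|\le\eta$ permanently, and $\theta=1$ permanently after a further time $2/\eta$.

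\emph{Step 3: matching the position.} Now $s=\dot e$, and the derivative of $\sat_{\eta^2}(\lambda_0e)$ is at most $c\eta^2$ in norm. Hence $|M\dot Q-(T-D)|\le c\eta$. Lemma (4) applies to $Q$ itself, with $S=\eta$ and $\bar\psi=\eta^3$. After a further time $c$, it gives $|Q|\le c_2\eta^3$ permanently, where $c_2$ depends only on the data.

Take $2c_2\eta\le1$. Since $\dot e_i=-\sat_{\eta^2}(\lambda_0e_i)+Q_i$, the quantity $|e_i|$ decreases at rate at least $c_2\eta^3$ whenever $\lambda_0|e_i|\ge2c_2\eta^3$. From some time $t_2$ on, therefore, the clipping is inactive, $X\le c\eta^3$, and \eqref{glaw} coincides with \eqref{law}.

\emph{Step 4: uniformity.} By \eqref{growth} and the time bounds above, $t_2-t_0$ and $\max_{[t_0,t_2]}X$ are bounded in terms of $R$, $\eta$ and the data. If $X(t_0)\ge\eta^3$, Theorem (1) applied from $t_2$ therefore gives \eqref{gues} with a suitable $K$.

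If $X(t_0)<\eta^3$, then $\xi$ stays at $2$ and the two laws coincide as long as $X\le\eta^2$. Up to that time \eqref{ues} holds, because the solution can be continued under \eqref{law}. It gives $X\le c\eta^3<\eta^2$. So the laws coincide forever, and \eqref{gues} follows again. Combining \eqref{gues} with \eqref{lower} gives \eqref{ratio}, which proves (a).

For (b), the energy identity gives $\frac{d}{dt}|\dot q|_M\le c-(\nu/\bar m)|\dot q|_M$. Thus $|\dot q|\le c/\nu$ after a time bounded in terms of $R$, $\nu$ and the data. For small $c_1$, this speed is at most $c_0/h$. Steps 1--3 can start at that time, since they use only $\xi\in[-1,2]$. Step 4 is unchanged.\eop

\section{Analytical Validity}
This section gives exact examples; no simulations are reported.

Suppose first that $n$ actuators with range $[-U,U]$ take turns. Each period of length $h$ has $n$ equal slots, and actuator $i$ works in slot $i$ and gives zero torque otherwise. Only one joint is ever actuated at a time. Nevertheless, if $|T_{d,i}|\le\bar D<U/n$, Assumption (2) holds with $\delta=U/n-\bar D$, and $b\le\bar Dh$. The same bound on \eqref{D} gives Assumption (4). For a set point without gravity, friction or load, $b=0$ and $L$ can be taken proportional to $\bar X$. Case B of Theorem (1) then allows any $h$, provided $\bar X$, $\lambda_0$ and $\psi$ are small enough. Table I compares the setting with earlier ones.

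\begin{table}[h]
\centering\small
TABLE I: Actuator assumptions and optimality statements.\\[4pt]
\begin{tabular}{llll}
\toprule
Approach & Complete loss & Torque condition & Comparison with all controllers\\
\midrule
\cite{source} & excluded & not stated & none\\
\cite{das} & not modeled & pointwise & none\\
\cite{dong} & all inputs together & integral & input level, scalar example\\
This paper & each joint independently & mean on short windows & error, each fault history\\
\bottomrule
\end{tabular}
\end{table}

We now turn to the restrictions in the theorems. A \emph{causal controller} is a deterministic rule that uses no future information and has a unique closed-loop solution under piecewise constant faults. It may know the model.

\hd{Proposition (1):}

(a) Under Assumption (1) and \eqref{act}, no controller achieves $X(t)\le K\exp(-a(t-t_0))X(t_0)+\tilde\mu$ for all initial states with fixed $K,a,\tilde\mu>0$.

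(b) There is a one-joint system with the following property. For all $h\ge2$, $0<\beta\le\frac12$ and every causal controller, some fault history has $\delta=\frac14$, $b\le\beta$ and $\sup X\ge\min\{1,\frac12\beta\exp(h/2)\}$.

(c) There are a frictionless two-joint arm and $c_3>0$ with the following property. For all $h\le1$, every initial state with $\dot q_2(t_0)\ge c_3/h$ and every causal controller, some fault history satisfies Assumption (4) with $\delta=\frac14$ and makes $|\dot q|\to\infty$.

(d) For every $n$ there is a constant inertia matrix with eigenvalues in $[3-2\sqrt2,3+2\sqrt2]$ and the following property. For all small $\beta>0$, some closed loop covered by Case B of Theorem (1) has $X(t_0)=0$, $b\le\beta$, $\psi\le\beta$ and $\sup X\ge2^{n/2-2}\beta$.

\hd{Proof:} (a) Fix $t$ with $K\exp(-a(t-t_0))\le\frac12$, and start with $\dot e(t_0)=0$. By \eqref{growth}, $X(t)\ge X(t_0)-c$, with $c$ independent of $e(t_0)$. This contradicts the estimate when $|e(t_0)|$ is large.

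In the other parts, $q_d=0$, $f=T_L=0$ and $\lambda_0=1$.

(b) Take $\ddot q=\sat_1(q)+T$, with healthy range $[-1,1]$. During one outage of length $h/2$, let the torque be stuck at $\beta$ or $-\beta$ for one time unit and at zero afterwards. Both histories have margin $\frac14$ and $b\le\beta$, and they have the same state when the outage begins. While $X\le1$, the variable $x=q+\dot q$ obeys $\dot x=x+T$. If $X\le1$ in both histories, the two values of $x$ at the end of the outage differ by $2\beta(1-\exp(-1))\exp(h/2)\ge\beta\exp(h/2)$. Since $X\ge|x|$, the claim follows.

(c) Take the horizontal prismatic-revolute arm with
\[
M=\begin{bmatrix}1&\cos q_2\\ \cos q_2&2\end{bmatrix},\qquad G=0,\qquad |T_1|\le1,\qquad |T_2|\le\tfrac14 .
\]
Its kinetic energy is $\frac12p_1^2+E$, where $p_1=\dot q_1+\dot q_2\cos q_2$ and $E=\frac12(2-\cos^2q_2)\dot q_2^2$. Since $\dot p_1=T_1$, the power balance gives $\dot E=(T_2-T_1\cos q_2)\dot q_2$.

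Keep actuator 2 healthy. Let actuator 1 be healthy when $|\cos q_2|\le\frac12$, and stuck at $-\sgn\cos q_2$ otherwise. Whatever the commands, an advance of $q_2$ by $\pi$ increases $E$ by at least
\[
\sqrt3-(2-\sqrt3)-\pi/4>\tfrac12 ,
\]
and a shorter advance decreases it by at most $\pi/4$. Put $v_0=\dot q_2(t_0)$. Since $E\le\dot q_2^2\le2E$, for $v_0\ge2$ we obtain $\dot q_2\ge v_0/2$ at all times and $\dot q_2\to\infty$. Recording the switching times gives a piecewise constant fault history that reproduces this motion.

It remains to check the margin, with $D=0$. Over a full turn $E$ varies by less than $8$, and $dt=((2-\cos^2q_2)/(2E))^{1/2}dq_2$. For constant $E$, the two stuck values would last equally long, and the healthy fraction of the turn would be at least $\frac13$. The relative variation of $E$ is $O(v_0^{-2})$. For large $c_3$, the means of $\bar U_1$ and $-\underline U_1$ over every full turn are therefore at least $0.3$, and a turn lasts at most $4\pi/v_0\le h/100$. Their means over a window are then at least $0.99\cdot0.3-0.01>\frac14$. Actuator 2 has margin $\frac14$.

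(d) Let $o_1,\dots,o_n$ be orthonormal. Put $u_1=o_1$ and $u_k=(u_{k-1}+o_k)/\sqrt2$, and let $(M^{-1})_{ij}=u_i^\top u_j=2^{-|i-j|/2}$. The symbol of this Toeplitz matrix is a Poisson kernel with range $[3-2\sqrt2,3+2\sqrt2]$, which gives the eigenvalue bounds. Take $C=0$, $G=0$, $\lambda=1$, $\gamma_i=\ell^2$ and healthy torques $\sat_\ell(T_{c,i})$, so that $\psi=1/\ell$. For $x=\sum_j(MQ)_ju_j$,
\[
Q_i=u_i^\top x,\qquad |x|=|Q|_M,\qquad \dot x=\sum_j\big(T_j+(M\dot q)_j\big)u_j .
\]

We use two kinds of fault episode. In $P_i$, only actuator $i$ works, for time $\ell^{-1/2}$, and the others give zero torque. The episode $O^\pm$ is $P_1$ followed by a time $\beta/\ell$ during which actuator 1 is stuck at $\pm\ell$ and the others give zero.

Fix a finite sequence of episodes, and let $\ell\to\infty$. The total duration tends to zero. The state stays bounded, since working actuators satisfy $Q_iT_i\le0$ and the stuck impulses have a fixed total. During $P_i$ we have $\dot Q_i=T_i+\dot q_i$, so $|Q_i|\le1/\ell$ at its end for large $\ell$. In the limit, $P_i$ therefore projects $x$ orthogonally onto $u_i^\perp$, and $O^\pm$ sets $o_1^\top x=\pm\beta$.

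Put $\beta_k=2^{(k-1)/2}\beta$. The limit maps on joints $1,\dots,k$ change only the component of $x$ in the span of $o_1,\dots,o_k$. We claim that, from any $x$, they can bring this component arbitrarily close to either of $\pm\beta_ku_k$. For $k=1$, use $O^\pm$. For the induction step, bring the first $k-1$ coordinates near $-\beta_{k-1}u_{k-1}$ and apply $P_k$. Up to an arbitrarily small error, this replaces $x_k=o_k^\top x$ by $(x_k+\beta_{k-1})/2$. Repetition brings $x_k$ near $\beta_{k-1}$. Now bring the first $k-1$ coordinates near $+\beta_{k-1}u_{k-1}$. The result is near $\beta_{k-1}(u_{k-1}+o_k)=\beta_ku_k$. The other sign is symmetric.

Since $X\ge|Q|\ge|x|/(1+\sqrt2)$ and $2+\sqrt2<4$, some finite sequence started from $X=0$ gives $\sup X\ge2^{n/2-2}\beta$ for all large $\ell$. Let all actuators be healthy afterwards. Consecutive stuck impulses are separated by a healthy interval with impulse capacity at least $\ell^{1/2}\ge\beta$, so $b\le\beta$. Fix $h$ satisfying \eqref{caseB}. For large $\ell$ the sequence lasts less than $h/4$, so Assumption (2) holds with $\delta=1$. Finally, $\psi\le\beta$ and $\mu_B\le R_*$ for small $\beta$ and large $\ell$.\eop

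Part (a) shows that $K$ in Theorem (2) must depend on $R$. It also shows that the UES statement of \cite{source} cannot hold globally with constants independent of the initial state. Part (b) shows that the gain from deficit to error cannot be independent of the window without a restriction on its length. Part (c) shows that the order $1/h$ in Theorem (2) is sharp. Part (d) shows that, for the law \eqref{law}, $\Gamma$ must grow exponentially with $n$ even for well-conditioned inertia.

\section{CONCLUSIONS}
This study showed that complete actuator losses can be tolerated passively under torque limits, provided each joint retains a mean torque margin on short windows. With high enough gains, a joint-by-joint law is locally UES. For sufficiently short windows, its residual error is within a constant factor of the best possible for the actual fault history, apart from a term that vanishes as the gain grows. Under a mean margin in all configurations and at reduced speeds, one additional state extends the result to initial speeds of order $1/h$, and to all initial states under sufficient viscous friction. The explicit constants are conservative, and permanent loss of an actuator is not covered. It remains open whether Case B holds on windows only polynomially small in $n$, and whether a centralized model-free law can achieve a factor polynomial in $n$.

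\begin{thebibliography}{99}
\bibitem{source} M. Heydari Shahna and J. Mattila, ``Exponential auto-tuning fault-tolerant control of N degrees-of-freedom manipulators subject to torque constraints,'' in \emph{Proc. 63rd IEEE Conf. Decision and Control}, 2024; arXiv:2311.15852.
\bibitem{la15} D. J. L\'opez-Araujo, A. Zavala-R\'io, V. Santib\'a\~nez, and F. Reyes, ``A generalized global adaptive tracking control scheme for robot manipulators with bounded inputs,'' \emph{Int. J. Adapt. Control Signal Process.}, vol. 29, pp. 180--200, 2015.
\bibitem{la17} D. J. L\'opez-Araujo, A. Lor\'ia, and A. Zavala-R\'io, ``Adaptive tracking control of Euler--Lagrange systems with bounded controls,'' \emph{Int. J. Adapt. Control Signal Process.}, vol. 31, pp. 299--313, 2017.
\bibitem{berger} T. Berger, ``Input-constrained funnel control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, 2024; arXiv:2202.05494.
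\bibitem{das} R. Das and P. Jagtap, ``Prescribed performance control of unknown Euler--Lagrange systems under input constraints,'' arXiv:2507.01426, 2025.
\bibitem{dong} Y. Dong, Z. Guo, and T. Berger, ``Prescribed-performance tracking under limited and degraded actuation,'' arXiv:2611.40837, 2026.
\bibitem{chaillet} A. Chaillet, Y. Chitour, A. Lor\'ia, and M. Sigalotti, ``Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases,'' \emph{Math. Control Signals Systems}, vol. 20, pp. 135--156, 2008.
\bibitem{sukumar} S. Sukumar and M. R. Akella, ``Stabilizing controllers for multi-input, singular control gain systems,'' arXiv:1410.4408, 2014.
\bibitem{goel} G. Goel and B. Hassibi, ``Competitive control,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{slotine} J.-J. E. Slotine and W. Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robotics Research}, vol. 6, no. 3, pp. 49--59, 1987.
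\bibitem{pyat} E. S. Pyatnitskii, ``The decomposition principle in the control of mechanical systems,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 300, 1988.
\bibitem{dupuis} P. Dupuis and H. Ishii, ``On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications,'' \emph{Stochastics and Stochastics Reports}, vol. 35, pp. 31--62, 1991.
\bibitem{krejci} P. Krej\v{c}\'i and A. Vladimirov, ``Lipschitz continuity of polyhedral Skorokhod maps,'' \emph{Z. Anal. Anwend.}, vol. 20, no. 4, pp. 817--844, 2001.
\bibitem{meshulam} R. Meshulam, ``On products of contractions,'' \emph{Discrete Math.}, vol. 154, pp. 307--310, 1996.
\bibitem{cruz} R. L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, no. 1, pp. 114--131, 1991.
\bibitem{dahl} O. Dahl and L. Nielsen, ``Torque-limited path following by on-line trajectory time scaling,'' \emph{IEEE Trans. Robot. Autom.}, vol. 6, no. 5, pp. 554--561, 1990.
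\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, pp. 837--842, 1934.
\end{thebibliography}

\end{document}
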